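\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\C{\mathcal{C}}
\def\M{\mathcal{M}}
\def\N{\mathcal{N}}
\def\X{\mathcal{X}}
\def\Z{\mathcal{Z}}
\def\eps{\varepsilon}
\def\rk{{\rm rank}}
\def\irk{{\rm rank}_{\rm im}}
\def\mat{{\rm mat}}
\def\sh{{\rm sh}}
\def\tr{{\rm tr}}

\title{\bf Pooled Sketching of Third Order Tensors\\ with Unknown Multi-Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The T-sketching algorithm of Qi and Yu approximates an $m\times n\times p$ tensor in one pass. Its error is compared with the best approximation of a given tubal rank, which is the largest rank of a Fourier slice. We replace the largest rank by the sum of the ranks. A linear sketch of size $O(r(m+n)/\eps+p\log^6(2p))$ yields an expected squared error within a factor $1+\eps$ of the best approximation whose Fourier slices have ranks summing to $r$. The division of $r$ among the slices need not be known, and the reconstruction uses only least squares and SVDs. The first term of the size is optimal when $\eps^2\ge r/(p\min\{m,n\})$. For $r\le\min\{m,n\}$, a sketch made of complete T-products needs $pr\max\{m,n\}$ numbers to reach any finite factor. A sparse version meets the bound with probability $0.9$, and is formed at the arithmetic cost of T-sketching up to logarithmic factors.
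\end{abstract}

\section{Introduction}

Let $\A\in\R^{m\times n\times p}$ be a tensor that can be read only once. We wish to keep a small random linear image of $\A$, and to build from it a low rank tensor $\hat\A$ whose error is nearly the smallest possible.

Qi and Yu \cite{QY21} keep the T-products $\A*\B$ and $\C*\A$, where $\B\in\R^{n\times k\times p}$ and $\C\in\R^{l\times m\times p}$ are Gaussian and $l>k+1$. This takes $(mk+ln)p$ numbers. Their main result, Theorem 5.6 of \cite{QY21}, is the bound
\begin{equation}\label{QY}
\EE\|\A-\hat\A\|_F^2\le\Big(1+\frac{k}{l-k-1}\Big)\min_{\rho<k-1}\Big(1+\frac{\rho}{k-\rho-1}\Big)\tau_{\rho+1}^2(\A).
\end{equation}
Here the tail energy $\tau_{\rho+1}^2(\A)$ is what remains after $\rho$ singular values are removed from each Fourier slice of $\A$.

For the same storage, the best approximation removes instead the $p\rho$ largest singular values, in whichever slices they lie \cite{KHAN20}. Write $\theta_r^2(\A)$ for what remains after the $r$ largest are removed. Then $\theta_{p\rho}^2(\A)\le\tau_{\rho+1}^2(\A)$. When a few frequencies carry most of the rank, the left side can vanish while the right side is almost $\|\A\|_F^2$. A one-pass method does not know these frequencies when it starts. This raises three questions.

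1. Can $\tau_{\rho+1}^2$ be replaced by $\theta_{p\rho}^2$ in (\ref{QY})?

2. Can the first factor in (\ref{QY}) be removed at the same time? It forces $l$ to be of order $\rho/\eps^2$ for accuracy $1+\eps$.

3. How small can such a sketch be?

The answer to the first two questions is yes. There is an absolute constant $C_0$ such that, for every integer $K\ge C_0$, a linear sketch of size $O(K(m+n)+p\log^6(2p))$ gives
\begin{equation}\label{main}
\EE\|\A-\hat\A\|_F^2\le\min_{1\le r\le K/C_0}\Big(1+\frac{C_0r}{K}\Big)\theta_r^2(\A),
\end{equation}
where the ranks of the Fourier slices of $\hat\A$ sum to at most $K$ (Theorem \ref{t:main}). For a direct comparison with (\ref{QY}), take $K=C_0pk$. Then
\begin{equation}\label{compare}
\EE\|\A-\hat\A\|_F^2\le\min_{1\le\rho\le k}\Big(1+\frac{\rho}{k}\Big)\theta_{p\rho}^2(\A),
\end{equation}
and the size is $O(k(m+n)p)$ as soon as $k(m+n)\ge\log^6(2p)$. The improvement is one of order: our constants are large, and we have not tried to optimize them.

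The sketch has to differ from that of \cite{QY21}, since no reconstruction from $(\A*\B,\C*\A)$ achieves (\ref{main}) at this size. We find $\hat\A$ in three steps.

1. Halve the larger of $m$ and $n$ by a random matrix, and approximate the halved tensor recursively.

2. Read off a row space for every Fourier slice from that approximation, and fit all slices in one least-squares problem. This loses a constant factor in the error.

3. Estimate the residual from signed sums along its diagonals, and shrink the singular values. This brings the factor back to $1+C_0r/K$.

Because of the third step, the losses do not accumulate in the recursion. Because of the halving, the sizes of the levels form a geometric series.

Section 2 collects the probabilistic tools. Section 3 treats the tail energy $\theta_r^2$ and the shrinkage. The algorithms are in Section 4, and the error bounds are in Section 5. Section 6 addresses the third question.

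\subsection{Related Works}

{\bf T-Product Sketching} The T-product and T-SVD are due to Kilmer and Martin \cite{KM11}. After \cite{QY21}, Cheng, Yu, Cai and Qi \cite{CYCQ24} added a core sketch and other transforms, and Ma, St\"oger and Zhu \cite{MSZ22} treated noisy sketches. These methods give every transformed slice the same sketch size, and their bounds refer to the tubal rank.

{\bf Matrix Sketching} The bound (\ref{QY}) extends a matrix bound of Tropp, Yurtsever, Udell and Cevher \cite{TYUC17}. Epperly and Webber \cite[Theorem 4.2]{EW26} found the sharp form of the latter. In large dimensions, neither factor can be improved for that reconstruction formula, whatever the test matrices are. With further sketches, Boutsidis, Woodruff and Zhong \cite{BWZ16} reach the factor $1+\eps$ at rank $\rho$, with constant probability, in space $O(\rho(m+n)/\eps)+{\rm poly}(\rho/\eps)$. See \cite{CW09} for a matching lower bound on the first term. So the rate $1/\eps$ is known for a single matrix. Used slice by slice, however, any matrix method pays $p$ times for the largest slice rank. Our contribution is to pay only for the sum of the ranks.

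{\bf Multi-Rank Truncation and Recovery} Kilmer, Horesh, Avron and Newman \cite{KHAN20} call this sum the implicit rank. Their t-SVDMII algorithm truncates all slices at a common threshold, with full access to the tensor. Lu, Feng, Lin and Yan \cite{LFLY18} recover tensors of low tubal rank, with high probability, from dense Gaussian measurements by convex programming. Such measurements also mix the frequencies. We do not know of an earlier bound of the form (\ref{main}), for dense or for structured measurements.

{\bf Borrowed Techniques} Our least-squares step is analyzed as in \cite{HMT11,TYUC17}. The signed sums combine CountSketch \cite{CCF04} with the random rotation of \cite{AC09}. Proposition \ref{p:shrink} adds a rank cap to the oracle inequality argument of Koltchinskii, Lounici and Tsybakov \cite{KLT11}. The recursion is related in spirit to the exact recovery method of Forbes and Shpilka \cite{FS12}, in which the known part of a low rank matrix makes the next part cheap to find. The signal-plus-noise distribution in Theorem \ref{t:lower} follows the pattern of \cite{PW11}.

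\subsection{Notations}

All tensors are real. The frontal slices of $\X\in\R^{a\times b\times p}$ are $X^{(1)},\dots,X^{(p)}$, and
$$\mat(\X):=[X^{(1)},\dots,X^{(p)}]\in\R^{a\times bp}.$$
The {\em Fourier slices} $X_1,\dots,X_p\in\CC^{a\times b}$ are the frontal slices of $p^{-1/2}{\rm fft}(\X,[\ ],3)$. Thus $\|\X\|_F^2=\sum_i\|X_i\|_F^2$, and the slices at opposite frequencies are complex conjugates. The spectral and nuclear norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_*$, and we put $\|\X\|:=\max_i\|X_i\|$. For a real matrix $\Phi$, the tensor $\Phi\X$ has frontal slices $\Phi X^{(j)}$, and hence Fourier slices $\Phi X_i$.

A {\em linear sketch of size $N$} is a random linear map into $\R^N$ whose distribution does not depend on the input. The reconstruction knows the map and its value. For a random variable $\zeta$ we write $\|\zeta\|_{L^t}=(\EE|\zeta|^t)^{1/t}$. Logarithms are natural, and $C$ is an absolute constant that may change from line to line.

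\section{Random Matrices and Random Signs}

\begin{lemma}\label{l:gauss}{\rm \cite[Section 10 and Appendix A]{HMT11}}
Let $G\in\R^{u\times v}$ be standard normal.

(1) $\EE\|SGT\|_F^2=\|S\|_F^2\|T\|_F^2$ for fixed real matrices $S,T$.

(2) $\EE\|G^\dagger\|_F^2=u/(v-u-1)$ if $v\ge u+2$.

(3) $\PP(\sqrt v\,\|G^\dagger\|\ge x)\le(2e/x)^{v/2}$ if $2\le u\le v/2$ and $x\ge2e$.
\end{lemma}

The next lemma is Theorem 3.1 of \cite{BH16}, combined with Gaussian concentration for the Lipschitz function $\|\cdot\|$.

\begin{lemma}\label{l:bvh}
Let $G\in\R^{a\times b}$ have independent centered normal entries. Suppose that every variance is at most $\sigma_*^2$, and that the variances in each row and in each column sum to at most $\sigma^2$. Then for $t\ge2$,
$$\big\|\,\|G\|\,\big\|_{L^t}\le C\big(\sigma+\sigma_*\sqrt{t+\log a}\big).$$
\end{lemma}

\begin{lemma}\label{l:hyper}{\rm \cite[Theorem 9.21]{OD14}}
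If $P$ is a real polynomial of degree at most $k$ in independent random signs, then $\|P\|_{L^t}\le(t-1)^{k/2}\|P\|_{L^2}$ for $t\ge2$.
\end{lemma}

We also need the standard decoupling inequality, in the following form.

\begin{lemma}\label{l:dec}
Let $x_{\alpha\beta}$ be finitely many vectors in a real vector space with a seminorm $|\cdot|$. Let the signs $\xi_\alpha$ and the standard normal variables $g_\alpha$ be all independent. Then for $t\ge1$,
$$\Big\|\,\Big|\sum_{\alpha\ne\beta}\xi_\alpha\xi_\beta x_{\alpha\beta}\Big|\,\Big\|_{L^t}\le6\,\Big\|\,\Big|\sum_{\alpha,\beta}g_\alpha\xi_\beta x_{\alpha\beta}\Big|\,\Big\|_{L^t}.$$
\end{lemma}
{\bf Proof} The left sum equals $4\EE_I\sum_{\alpha\in I,\beta\notin I}\xi_\alpha\xi_\beta x_{\alpha\beta}$, where $I$ is a uniformly random set of indices. For fixed $I$, replacing $\xi_\alpha$ by ${\rm sign}(g_\alpha)$ for $\alpha\in I$ does not change the distribution of the inner sum. It then equals $\sqrt{\pi/2}$ times the conditional expectation of the right sum, given $({\rm sign}(g_\alpha))_{\alpha\in I}$ and $(\xi_\beta)_{\beta\notin I}$. Apply Jensen's inequality twice, and note that $4\sqrt{\pi/2}<6$.
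\qed

\section{The Pooled Tail Energy}

\begin{definition} (Implicit Rank {\rm\cite{KHAN20}} and Pooled Tail Energy)
Let $s_1\ge s_2\ge\cdots$ be the singular values of the block diagonal matrix ${\rm diag}(X_1,\dots,X_p)$. The {\bf implicit rank} and the {\bf pooled tail energy} of $\X$ are
$$\irk(\X):=\sum_{i=1}^p\rk(X_i),\qquad\theta_r^2(\X):=\sum_{j>r}s_j^2.$$
\end{definition}

A tensor of implicit rank $r$ in $\R^{m\times n\times p}$ is described by $O(r(m+n))$ numbers. By the Eckart-Young theorem, no such tensor is closer to $\X$ than $\theta_r(\X)$. In our normalization, the tail energy of \cite{QY21} is $\tau_{\rho+1}^2(\X)=\sum_i\sum_{j>\rho}\sigma_j^2(X_i)$. It omits $p\rho$ of the numbers $s_j^2$, but not necessarily the largest ones. This gives the first of the inequalities
\begin{equation}\label{tail}
\theta_{p\rho}(\X)\le\tau_{\rho+1}(\X),\qquad\theta_r(\Phi\X)\le\|\Phi\|\,\theta_r(\X).
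\end{equation}
The second holds since $\Phi$ increases each singular value by at most the factor $\|\Phi\|$. Transposing all frontal slices changes neither $\irk$ nor $\theta_r$.

\begin{definition} (Capped Shrinkage)
Let $\lambda\ge0$, and let $h$ be a positive integer. Take SVDs of the Fourier slices of $\Z$ which are conjugate at opposite frequencies and real at self-opposite frequencies. List all singular triples by decreasing singular value, with conjugate triples adjacent. Keep the first $h$ triples, or $h+1$ if the cut would separate a conjugate pair, or all if there are fewer than $h$. Replace each retained value $s$ by $(s-\lambda)_+$. The resulting tensor is $\sh_{\lambda,h}(\Z)$.
\end{definition}

This tensor is real, and its implicit rank is at most $h+1$.

\begin{proposition}\label{p:shrink}
Suppose that $\Z=\X+\N'+\N''$ with $\|\N'\|\le\lambda$, and let $1\le r\le h/3$. Then
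$$\|\X-\sh_{\lambda,h}(\Z)\|_F^2\le\theta_r^2(\X)+64r\lambda^2+8\|\N''\|_F^2.$$
\end{proposition}
{\bf Proof} Let $X,Z,N',N'',\hat X$ be the block diagonal Fourier matrices of $\X,\Z,\N',\N''$ and $\sh_{\lambda,h}(\Z)$. We use the real inner product $\langle A,B\rangle={\rm Re}\,\tr(A^HB)$. Write $Z=\sum_js_ju_jv_j^H$. Then $Z=\hat X+S+W$, where $S=\sum_j\min\{s_j,\lambda\}u_jv_j^H$, and $W$ is the sum of $(s_j-\lambda)_+u_jv_j^H$ over the discarded triples. Hence
$$\|S\|\le\lambda,\qquad\langle S,\hat X\rangle=\lambda\|\hat X\|_*,\qquad\langle W,\hat X\rangle=0.$$
Let $L$ be a best rank-$r$ approximation of $X$, and put $E=\hat X-L$. Expanding the squares gives
\begin{equation}\label{expand}
\|\hat X-X\|_F^2-\theta_r^2(\X)+\|E\|_F^2=2\langle\hat X-X,E\rangle=2\langle N'-S,E\rangle+2\langle N'',E\rangle+2\langle W,L\rangle.
\end{equation}

Let $E_2$ be obtained from $E$ by projecting out the column space of $L$ on the left and its row space on the right. Put $E_1=E-E_2$. Then $\rk(E_1)\le2r$, $\|E_1\|_F\le\|E\|_F$, and $\|\hat X\|_*\ge\|L\|_*+\|E_2\|_*-\|E_1\|_*$. Therefore
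$$\langle N'-S,E\rangle\le\lambda\big(\|E\|_*+\|L\|_*-\|\hat X\|_*\big)\le2\lambda\|E_1\|_*\le\sqrt{8r}\,\lambda\|E\|_F.$$

If $W\ne0$, then $\hat X$ has at least $3r$ singular values that are no smaller than $\|W\|$. Let $P$ and $Q$ be the orthogonal projectors onto the ranges of $\hat X$ and $\hat X^H$, and put $L'=(I-P)L(I-Q)$. Both $L'$ and $PLQ$ have rank at most $r$. Thus
$$\|E\|_F^2\ge\|L'\|_F^2+\|\hat X-PLQ\|_F^2\ge\|L'\|_F^2+2r\|W\|^2\ge2\sqrt{2r}\,\|W\|\,\|L'\|_F,$$
and so
$$2\langle W,L\rangle=2\langle W,L'\rangle\le2\sqrt r\,\|W\|\,\|L'\|_F\le\tfrac34\|E\|_F^2.$$
The resulting bound on $2\langle W,L\rangle$ also holds if $W=0$.

With $B=\sqrt{8r}\,\lambda+\|N''\|_F$, equation (\ref{expand}) now yields
$$\|\hat X-X\|_F^2-\theta_r^2(\X)\le2B\|E\|_F-\tfrac14\|E\|_F^2\le4B^2\le64r\lambda^2+8\|N''\|_F^2.$$
\qed

\section{The Pooled Sketching Algorithms}

Fix the sketch size parameter $K$ and an absolute integer constant $c\ge400$. The value $c=400$ suffices except in Theorem \ref{t:fast}. Each level of the recursion acts on a tensor $\X\in\R^{a\times b\times p}$. We assume $a\ge b$; otherwise the frontal slices are transposed on input and on output. Put
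\begin{equation}\label{par}
t=2\lceil\log(2ap)\rceil,\qquad d=\lfloor a/c\rfloor.
\end{equation}
The level is {\em terminal} if $a<ct^3$. At a nonterminal level we have $a\ge3200$, $t\ge4$, $d\ge t^3$ and $d\ge a/(2c)$.

\subsection{The Diagonal Sketch}

Put $q=\min\{p,K\}$ and $w=\lceil K/q\rceil$, so that $K\le qw\le2K$. Partition $\{1,\dots,p\}$ into sets $I_1,\dots,I_q$ of size at most $2p/q$. The positions of an $a\times b\times p$ tensor are then partitioned into the {\em cells}
$$T_{\nu,g}=\{(x,y,j):\ x-y\equiv\nu\ ({\rm mod}\ a),\ j\in I_g\},\qquad1\le\nu\le a,\quad1\le g\le q.$$
Let $F$ be the Hartley matrix, $F_{xy}=a^{-1/2}[\cos(2\pi xy/a)+\sin(2\pi xy/a)]$. It is orthogonal, and $|F_{xy}|\le\sqrt{2/a}$. Put $O=FD$, where $D$ is diagonal with independent random signs. Independently of $D$, draw $2t$-wise independent signs $\xi_{\alpha,\ell}$, for all positions $\alpha$ and $1\le\ell\le w$.

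The {\em diagonal sketch} of a tensor $\Delta\in\R^{a\times b\times p}$ consists of the $aqw\le2aK$ numbers
$$z_{\nu,g,\ell}=\sum_{\alpha\in T_{\nu,g}}\xi_{\alpha,\ell}\,(O\Delta)_\alpha.$$
From them we form estimates $\tilde\Delta$ of $\Delta$ and $\tilde\delta$ of $\|\Delta\|_F$ by
\begin{equation}\label{est}
(O\tilde\Delta)_\alpha=\frac1w\sum_{\ell=1}^w\xi_{\alpha,\ell}\,z_{\nu,g,\ell}\quad(\alpha\in T_{\nu,g}),\qquad\tilde\delta^2=\frac1w\sum_{\nu,g,\ell}z_{\nu,g,\ell}^2.
\end{equation}
Diagonals are used because a row or a column meets each of them at most once. This spreads the estimation error evenly over the rows and columns.

\subsection{Sketching the Tensor}

All random objects below are drawn independently of one another.

\medskip\noindent
{\bf Algorithm 1.} {\sc Sketch}$(\X)$
\begin{enumerate}
\item If the level is terminal, store $\X$ and stop.
\item Draw a standard normal $G\in\R^{bp\times(2cK+1)}$, and store $Y=\mat(\X)\,G$.
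\item Store the diagonal sketch of $\X$.
\item Draw a standard normal $\Phi\in\R^{\lceil a/2\rceil\times a}$, and call {\sc Sketch}$(\Phi\X)$.
\end{enumerate}

The matrix $Y$ is a single frontal slice of the T-product of $\X$ with a standard normal tensor. Every stored number is a linear function of $\A$ that is fixed before $\A$ is seen. So all levels are formed together in one pass.

A nonterminal level stores at most $a(2c+3)K$ numbers. Two levels later, the larger dimension is at most $\lceil a/2\rceil\le0.51a$. At the terminal level, $a<ct^3$ implies $a\le C\log^3(2p)$, and at most $a^2p$ numbers are stored. Hence the size of {\sc Sketch}$(\A)$ is at most
\begin{equation}\label{size}
C\big(K(m+n)+p\log^6(2p)\big).
\end{equation}

\subsection{Reconstructing the Tensor}

In the next algorithm $h$ is a rank cap, and $c_1$ is the absolute constant of Proposition \ref{p:diag}.

\medskip\noindent
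{\bf Algorithm 2.} {\sc Recover}$(h)$, applied to the output of {\sc Sketch}$(\X)$
\begin{enumerate}
\item If the level is terminal, return $\sh_{0,h}(\X)$.
\item Apply {\sc Recover}$(K-1)$ to the sketch of $\Phi\X$, and call the result $\Z$.
\item For $i=1,\dots,p$, put $\Pi_i=Z_i^\dagger Z_i$ if $\rk(Z_i)\le d$, and $\Pi_i=I_b$ otherwise. Let $V$ be a real matrix with orthonormal columns such that right multiplication of $\mat(\cdot)$ by $VV^\top$ multiplies the $i$th Fourier slice on the right by $\Pi_i$, for every $i$.
\item Define $\X^\circ$ by $\mat(\X^\circ)=Y(V^\top G)^\dagger V^\top$.
\item By linearity, obtain the diagonal sketch of $\Delta=\X-\X^\circ$. Compute $\tilde\Delta$ and $\tilde\delta$ by (\ref{est}), and put $\lambda=c_1\tilde\delta/\sqrt K$.
\item Return $\hat\X=\sh_{\lambda,h}(\X^\circ+\tilde\Delta)$.
\end{enumerate}

The matrix $V$ exists for the following reason. Since $\Z$ is real, the projectors $\Pi_i$ at opposite frequencies are conjugate. So the map $(X_i)_i\mapsto(X_i\Pi_i)_i$ acts on every row of $\mat(\X)$ as the same real orthogonal projector, of rank $\sum_i\rk(\Pi_i)$. If $\rk(Z_i)>d$, then $b\le a<c\,\rk(Z_i)$. Hence the number of columns of $V$ is
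\begin{equation}\label{dim}
\sum_i\rk(\Pi_i)\le c\,\irk(\Z)\le cK.
\end{equation}

There are $O(\log(m+n))$ levels. Each needs one least-squares solve and $O(p)$ matrix SVDs, besides matrix products and FFTs.

\section{Bounds for the Frobenius-Norm Error}

We begin with Step 3 of Algorithm 2. A small row space that fits $\Phi X$ also fits $X$, even if it was chosen with knowledge of $\Phi$.

\begin{proposition}\label{p:lift}
Consider a nonterminal level. Let $X\in\CC^{a\times b}$, and let $U$ consist of the first $2d$ left singular vectors in a full SVD of $X$. Suppose that $\|\Phi x\|\ge\gamma\|x\|$ on the range of $U$, where $\gamma>0$. Then every $Z$ of rank at most $d$ satisfies
$$\|X(I-Z^\dagger Z)\|_F^2\le18c\,\frac{\|\Phi\|^2}{\gamma^4}\,\|\Phi X-Z\|_F^2.$$
\end{proposition}
{\bf Proof} Put $\eta=\|\Phi X-Z\|_F$, $\Pi=Z^\dagger Z$, $E=(I-UU^H)X$ and $\sigma=\sigma_{2d}(X)$, with $\sigma=0$ if $2d>b$. If $\sigma>0$, restricting $\Phi X$ to the first $2d$ right singular vectors of $X$ shows that $\sigma_{2d}(\Phi X)\ge\gamma\sigma$. As $\rk(Z)\le d$, it follows in all cases that $\eta^2\ge d\gamma^2\sigma^2$. Thus
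$$\|E\|_F^2\le a\sigma^2\le2c\,\eta^2/\gamma^2.$$
Also $\|\Phi X(I-\Pi)\|_F=\|(\Phi X-Z)(I-\Pi)\|_F\le\eta$. The columns of $X-E$ lie in the range of $U$, so
\begin{align*}
\|X(I-\Pi)\|_F&\le\|E\|_F+\gamma^{-1}\|\Phi(X-E)(I-\Pi)\|_F\\
&\le\|E\|_F+\gamma^{-1}\eta+\gamma^{-1}\|\Phi\|\,\|E\|_F.
\end{align*}
Since $\gamma\le\|\Phi\|$, each of the three terms is at most $\sqrt{2c}\,\|\Phi\|\gamma^{-2}\eta$.
\qed

The Fourier slices are complex while $\Phi$ is real. To apply the proposition to $X_i$, choose a real subspace $S_i\subset\R^a$ of dimension $4d$ that contains the real and imaginary parts of the first $2d$ left singular vectors of $X_i$. Define
\begin{equation}\label{kappa}
\gamma=\min_{1\le i\le p}\ \min_{x\in S_i,\ \|x\|=1}\|\Phi x\|,\qquad\kappa=\|\Phi\|/\gamma.
\end{equation}
As $\|\Phi x\|^2=\|\Phi\,{\rm Re}\,x\|^2+\|\Phi\,{\rm Im}\,x\|^2$, this $\gamma$ is admissible in Proposition \ref{p:lift} for every slice.

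We now show that Steps 3 and 4 lose only a constant factor.

\begin{proposition}\label{p:pilot}
Fix $\X$ at a nonterminal level. Suppose that the tensor $\Z$ of Step 2 satisfies
$$\EE\big[\|\Phi\X-\Z\|_F^2\mid\Phi\big]\le2\theta_r^2(\Phi\X).$$
Then $\EE\|\X-\X^\circ\|_F^2\le C\theta_r^2(\X)$.
\end{proposition}
{\bf Proof} Put $R=\mat(\X)(I-VV^\top)$, so that $\|R\|_F^2=\sum_i\|X_i(I-\Pi_i)\|_F^2$. The slices with $\Pi_i=I_b$ contribute nothing, and Proposition \ref{p:lift} applies to the others. With the hypothesis and (\ref{tail}), we get
\begin{equation}\label{Rbound}
\EE\big[\|R\|_F^2\mid\Phi\big]\le36c\,\kappa^4\theta_r^2(\X).
\end{equation}
Let $a'=\lceil a/2\rceil$. Then $2\le4d\le a'/2$ and $p\le e^{a'/2}$. The subspaces $S_i$ do not depend on $\Phi$. Lemma \ref{l:gauss}(3) and a union bound give
$$\PP(\sqrt{a'}/\gamma\ge x)\le p\,(2e/x)^{a'/2}\le(2e^2/x)^{a'/2},\qquad x\ge2e.$$
As $a'/2\ge16$, this implies $\|1/\gamma\|_{L^8}\le C/\sqrt{a'}$. Lemma \ref{l:bvh} gives $\big\|\,\|\Phi\|\,\big\|_{L^8}\le C\sqrt{a'}$. By the Cauchy-Schwarz inequality, $\EE\kappa^4\le C$.

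The matrix $G$ is independent of $V$. By (\ref{dim}), $V$ has $u\le cK$ columns, so $V^\top G$ has full row rank almost surely. Since $Y=\mat(\X)VV^\top G+RG$, we have
$$\mat(\X-\X^\circ)=R-RG(V^\top G)^\dagger V^\top.$$
The two terms are orthogonal because $RV=0$. Hence
\begin{equation}\label{ls}
\|\X-\X^\circ\|_F^2=\|R\|_F^2+\|RG(V^\top G)^\dagger\|_F^2.
\end{equation}
For the same reason, $RG$ and $V^\top G$ are independent given $V$. By Lemma \ref{l:gauss}(1) and (2), the last term has conditional expectation $\frac{u}{2cK-u}\|R\|_F^2\le\|R\|_F^2$. Together with (\ref{Rbound}), this proves the claim.
\qed

We next consider Step 5. The important point is that the error of $\tilde\Delta$ is small in the spectral norm, in all Fourier slices at once and with no logarithmic factor.

\begin{proposition}\label{p:diag}
There is an absolute constant $c_1$ with the following property. At a nonterminal level, fix $\Delta\in\R^{a\times b\times p}$ and put $\lambda=c_1\tilde\delta/\sqrt K$. Then $\tilde\Delta-\Delta=\N'+\N''$, where
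$$\|\N'\|\le\lambda\qquad{\rm and}\qquad\EE\big(\lambda^2+\|\N''\|_F^2\big)\le\frac CK\,\|\Delta\|_F^2.$$
\end{proposition}
{\bf Proof} The case $\Delta=0$ is trivial, so let $\|\Delta\|_F=1$. Write $u_\alpha=(O\Delta)_\alpha$ and $\N=\tilde\Delta-\Delta$. By (\ref{par}), $(ap)^{1/t}\le2$. So the maximum of at most $ap$ nonnegative random variables has $L^t$ norm at most twice the largest of their $L^t$ norms. Until the last part of the proof, we suppose that the signs $\xi_{\alpha,\ell}$ are fully independent.

{\em The diagonals are balanced.} Let $\mu_\nu$ be the sum of $u_\alpha^2$ over the diagonal $\bigcup_gT_{\nu,g}$. Lemma \ref{l:hyper}, applied to the signs in $D$ with exponent $2t$, gives
$$\|u_{(x,y,j)}^2\|_{L^t}\le\frac{4t}{a}\,\|\Delta(:,y,j)\|^2.$$
A diagonal contains exactly one position from each fiber $(:,y,j)$. By the triangle inequality,
\begin{equation}\label{flat}
\|\mu_\nu\|_{L^t}\le4t/a,\qquad\|\max_\nu\mu_\nu\|_{L^t}\le8t/a.
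\end{equation}

{\em The norm estimate is accurate.} Given $D$, the variable
$$\tilde\delta^2-1=\frac1w\sum_{\nu,g,\ell}\ \sum_{\alpha\ne\beta\in T_{\nu,g}}\xi_{\alpha,\ell}\,\xi_{\beta,\ell}\,u_\alpha u_\beta$$
is a centered quadratic polynomial in the signs. Its variance is at most $2\sum_{\nu,g}(\sum_{\alpha\in T_{\nu,g}}u_\alpha^2)^2\le2\max_\nu\mu_\nu$. By Lemma \ref{l:hyper}, (\ref{flat}) and $a\ge400t^3$,
\begin{equation}\label{norm}
\|\tilde\delta^2-1\|_{L^t}\le t\sqrt{16t/a}\le1/5.
\end{equation}

{\em The spectral norm of one slice.} For $\alpha\in T_{\nu,g}$, we have
$$(O\N)_\alpha=\frac1w\sum_\ell\ \sum_{\beta\in T_{\nu,g},\ \beta\ne\alpha}\xi_{\alpha,\ell}\,\xi_{\beta,\ell}\,u_\beta.$$
Fix $i$. Apply Lemma \ref{l:dec} given $D$, with the pairs $(\alpha,\ell)$ as indices and the spectral norm of the $i$th Fourier slice as the seminorm. Since $O$ is orthogonal, we obtain
$$\big\|\,\|N_i\|\,\big\|_{L^t}\le6\,\big\|\,\|M_i\|\,\big\|_{L^t},\qquad{\rm where}\quad\M_\alpha=\frac1w\sum_\ell\zeta_{\alpha,\ell}\,z_{\nu,g,\ell}\quad(\alpha\in T_{\nu,g}),$$
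and the $\zeta_{\alpha,\ell}$ are new independent standard normal variables. Given $D$ and $\xi$, the entries of $\M$ are independent centered normal variables. Each entry of $M_i$ is a combination of the entries of one tube, with coefficients of modulus $p^{-1/2}$. So each of ${\rm Re}\,M_i$ and ${\rm Im}\,M_i$ has independent centered normal entries. On the diagonal $\nu$, their variances are at most
$$\frac1p\sum_g\frac{|I_g|}{w^2}\sum_\ell z_{\nu,g,\ell}^2\ \le\ v_\nu:=\frac2{Kw}\sum_{g,\ell}z_{\nu,g,\ell}^2.$$
As $b\le a$, every row and every column meets each diagonal at most once. Hence the variances in it sum to at most $\sum_\nu v_\nu=2\tilde\delta^2/K$. Given $D$, Lemma \ref{l:hyper} bounds the $L^t$ norm of $z_{\nu,g,\ell}^2$ by $2t\sum_{\alpha\in T_{\nu,g}}u_\alpha^2$. With (\ref{flat}), this gives
$$\|v_\nu\|_{L^t}\le\frac{4t}K\,\|\mu_\nu\|_{L^t}\le\frac{16t^2}{aK}.$$
Apply Lemma \ref{l:bvh} conditionally to the real and imaginary parts, and use (\ref{norm}). Then
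\begin{equation}\label{slice}
\big\|\,\|N_i\|\,\big\|_{L^t}\le C\,\Big\|\frac{\tilde\delta}{\sqrt K}+\sqrt{t\max_\nu v_\nu}\,\Big\|_{L^t}\le\frac C{\sqrt K}\Big(1+\sqrt{t^3/a}\Big)\le\frac C{\sqrt K}.
\end{equation}

{\em Conclusion.} By (\ref{slice}),
$$\EE\sum_i\tr\big[(N_i^HN_i)^{t/2}\big]\le ap\,(C/\sqrt K)^t.$$
Since $t$ is even, this sum of traces and $(\tilde\delta^2-1)^t$ are polynomials of degree at most $2t$ in the signs $\xi$. Their expectations are therefore the same for $2t$-wise independent signs. For such signs, we conclude that (\ref{norm}) holds and that $\big\|\,\|\N\|\,\big\|_{L^t}\le c_2/\sqrt K$, with an absolute constant $c_2$.

Take $c_1=2ec_2$. By Markov's inequality,
$$\PP(\|\N\|>\lambda)\le\PP(\|\N\|>ec_2/\sqrt K)+\PP(\tilde\delta<1/2)\le e^{-t}+(4/15)^t\le(ap)^{-2}.$$
Put $(\N',\N'')=(\N,0)$ if $\|\N\|\le\lambda$, and $(\N',\N'')=(0,\N)$ otherwise. Since $\|\N\|_F^2\le ap\|\N\|^2$ and $t\ge4$, the Cauchy-Schwarz inequality gives
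$$\EE\|\N''\|_F^2\le ap\,(\EE\|\N\|^4)^{1/2}\,\PP(\|\N\|>\lambda)^{1/2}\le c_2^2/K.$$
Finally, $\EE\tilde\delta^2=1$, so $\EE\lambda^2=c_1^2/K$.
\qed

We can now prove the main theorem.

\begin{theorem}\label{t:main}
There is an absolute integer constant $C_0\ge4$ with the following property. Let $\A\in\R^{m\times n\times p}$ and $K\ge C_0$. Algorithm 1 is a linear sketch of size at most (\ref{size}). For every positive integer $h$, the output $\hat\A$ of Algorithm 2 has implicit rank at most $h+1$, and
\begin{equation}\label{final}
\EE\|\A-\hat\A\|_F^2\le\Big(1+\frac{C_0r}K\Big)\theta_r^2(\A)\qquad\mbox{for all integers }1\le r\le\min\Big\{\frac h3,\frac K{C_0}\Big\}.
\end{equation}
In particular, the choice $h=K-1$ gives (\ref{main}).
\end{theorem}
{\bf Proof} Only (\ref{final}) remains to be shown. Fix $r\le K/C_0$. We prove by induction, starting from the terminal level, that for every input $\X$ of a level and every $h\ge3r$,
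\begin{equation}\label{ind}
\EE\big(\|\X-\hat\X\|_F^2-\theta_r^2(\X)\big)_+\le\frac{C_0r}K\,\theta_r^2(\X).
\end{equation}
At the terminal level the left side is zero.

Consider a nonterminal level. Since $C_0\ge4$, we have $3r\le K-1$. So, given $\Phi$, the induction hypothesis applies to the recursive call on $\Phi\X$. As $C_0r/K\le1$, it yields the hypothesis of Proposition \ref{p:pilot}. Hence $\Delta=\X-\X^\circ$ satisfies $\EE\|\Delta\|_F^2\le C\theta_r^2(\X)$.

The tensor $\Delta$ depends on $\Phi$, on $G$ and on the lower levels. It is independent of $D$ and $\xi$ at the present level. Conditionally on $\Delta$, Proposition \ref{p:diag} therefore gives $\X^\circ+\tilde\Delta=\X+\N'+\N''$ with the stated bounds. By Proposition \ref{p:shrink}, the left side of (\ref{ind}) is at most
$$\EE\big(64r\lambda^2+8\|\N''\|_F^2\big)\le\frac{Cr}K\,\EE\|\Delta\|_F^2\le\frac{C'r}K\,\theta_r^2(\X).$$
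The constant $C'$ comes from Propositions \ref{p:pilot} and \ref{p:diag}. It depends neither on the level nor on $C_0$. Any integer $C_0\ge\max\{C',4\}$ closes the induction.
\qed

With $h=K-1$, neither algorithm uses $r$. If a target rank $r$ and an accuracy $0<\eps\le1$ are given, one may take $K=\lceil C_0r/\eps\rceil$ and $h=3r$. The factor is then at most $1+\eps$, and the output has implicit rank at most $3r+1$.

The dense matrices $G$ and $\Phi$ have a price. Forming the sketch takes $O(mnp(K+m+n))$ operations, and these matrices can be much larger than the sketch. Sparse matrices remove both drawbacks, with a bound in probability in place of the bound in expectation. We use the following case of a theorem of Chenakkod, Derezi\'nski and Dong.

\begin{lemma}\label{l:ose}{\rm \cite[Theorem 3.2]{CDD25}}
For $u>10$ and $0<\eta<1$ there is a random matrix $S$, with any prescribed number of columns, that has the following properties. It has $O(u+\log(2/\eta))$ rows and $O(\log^3(u/\eta))$ nonzero entries per column. Their signs and positions are $O(\log(u/\eta))$-wise independent, and $\EE S^\top S=I$. For each fixed subspace of dimension at most $u$, with probability at least $1-\eta$, all $x$ in the subspace satisfy $\frac12\|x\|\le\|Sx\|\le\frac32\|x\|$.
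\end{lemma}

\begin{theorem}\label{t:fast}
There is an absolute constant $C_1$ such that, for $C_1\le K\le mnp$, the matrices $\Phi$ and $G$ can be replaced by sparse matrices with the following results.

(1) The sketch size is at most (\ref{size}), and all random choices are described by $O(m+n)+\log^{O(1)}(mnp)$ bits.

(2) Each frontal slice of $\A$ is added to the sketch in $mn\lceil K/p\rceil\log^{O(1)}(mnp)$ operations.

(3) For every $\A$, with probability at least $0.9$, the output for $h=K-1$ satisfies
$$\|\A-\hat\A\|_F^2\le\min_{1\le r\le K/C_1}\Big(1+\frac{C_1r}K\Big)\theta_r^2(\A).$$
\end{theorem}
{\bf Proof} At the $j$th level from the top, $j\ge1$, take $\Phi$ from Lemma \ref{l:ose} with $(u,\eta)=(4d,(ap)^{-2})$. Take $G^\top$ from the same lemma with $(u,\eta)=(cK,2^{-j}/100)$. As $d\ge t^3$, the matrix $\Phi$ has $O(d)=O(a/c)$ rows. Fix $c$ so large that this is at most $a/2$. The matrix $G$ has $O(K+j)$ columns. Since $a$ decreases geometrically in $j$, (\ref{size}) still holds.

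The matrices $D$ take $O(m+n)$ bits in all. The remaining random variables need only $O(\log(mnp))$-wise independence. So they can be generated, each in polylogarithmic time, from seeds of polylogarithmic length. On one frontal slice, the products with $\Phi$, $G$ and $O$ cost $ab$ times a polylogarithmic factor. The signed sums have $abw$ terms, and $w=\lceil K/p\rceil$. This proves (1) and (2).

Split $\R^a$ into at most $c$ coordinate subspaces of dimension at most $4d$. Call a level {\em good} if $\Phi$ satisfies the inequalities of Lemma \ref{l:ose} on these subspaces and on $S_1,\dots,S_p$, and $G^\top$ satisfies them on the range of $V$. Each subspace is independent of the matrix applied to it. So a level fails to be good with probability at most
$$\frac{p+c}{(ap)^2}+\frac{2^{-j}}{100}\le\frac2a+\frac{2^{-j}}{100}.$$
These numbers sum to less than $0.02$, since $a\ge3200$ and $a$ shrinks by a factor of at least two every two levels.

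At a good level, $\gamma\ge\frac12$ and $\|\Phi\|\le\frac32\sqrt c$, so $\kappa\le3\sqrt c$. Moreover, $V^\top G$ has full row rank and $\|(V^\top G)^\dagger\|\le2$. Then (\ref{ls}) gives $\|\Delta\|_F^2\le\|R\|_F^2+4\|RG\|_F^2$, and the expectation of the right side over $G$ is $5\|R\|_F^2$.

Let $\Omega$ be the event that the present level and all nonterminal levels below it are good. We repeat the induction for (\ref{ind}) with the indicator $1_\Omega$ inside the expectation, and with a new constant $C_0'$. The induction hypothesis, Proposition \ref{p:lift} and the preceding bounds give
$$\EE\big[\|\Delta\|_F^2\,1_\Omega\big]\le5\cdot36c\,(3\sqrt c)^4\,\theta_r^2(\X).$$
The event $\Omega$ does not depend on $D$ and $\xi$ at the present level, so the rest of the induction is unchanged. At the top level, Markov's inequality shows that, for each fixed $r\le K/C_0'$,
$$\|\A-\hat\A\|_F^2\le(1+20C_0'r/K)\,\theta_r^2(\A)$$
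with probability at least $1-0.02-0.05$. Put $C_1=20C_0'$, and take the $r$ that attains the minimum in (3). This $r$ is not random.
\qed

For $K=pk$, the whole tensor is sketched in $mnpk$ operations, up to logarithmic factors. The sketch of \cite{QY21} takes $O(mnp(k+l))$ operations.

\section{Lower Bounds}

The T-product commutes with the cyclic shift of the frontal slices. Hence so does the sketch $(\A*\B,\C*\A)$, which consists of $mk+ln$ tubes, and so does any core sketch $\C*\A*\B$. We first show that this symmetry costs a factor $p$.

\begin{proposition}\label{p:shift}
Let $1\le r\le\min\{m,n\}$. Consider a linear sketch that consists of $u$ tubes of length $p$ and commutes with the cyclic shift. If its size $up$ is less than $pr\max\{m,n\}$, then for every reconstruction method there is a tensor $\A$ with $\theta_r(\A)=0$ and $\hat\A\ne\A$ almost surely.
\end{proposition}
{\bf Proof} We may assume $n\ge m$. Consider the tensors whose frontal slices are all equal and vanish below row $r$. They have implicit rank at most $r$, and they form a space of dimension $rn$. They are fixed by the shift, so their sketches consist of $u$ constant tubes. As $u<rn$, the sketch has a nontrivial kernel on this space. A standard normal element of the space thus has no atoms in its conditional distribution given the sketch, and it is recovered with probability zero. Fubini's theorem gives a fixed $\A$ with this property.
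\qed

By contrast, Theorem \ref{t:main} attains the factor $2$ with $O(r(m+n))$ numbers when $p\log^6(2p)\le r(m+n)$. Our last result concerns all linear sketches, and places no restriction on the rank of the output.

\begin{theorem}\label{t:lower}
Let $r\ge2$ and $\sqrt{r/(p\min\{m,n\})}\le\eps\le1$. Suppose that a linear sketch of size $N$ and a reconstruction method satisfy $\EE\|\A-\hat\A\|_F^2\le(1+\eps)\theta_r^2(\A)$ for every $\A\in\R^{m\times n\times p}$. Then
$$N\ge\frac{r\max\{m,n\}}{17\eps}.$$
\end{theorem}
{\bf Proof} Assume $n\ge m$, and identify tensors with vectors in $\R^M$, $M=mnp$. For each row index and each set $\{\pm i\}$ of opposite frequencies, consider the tensors whose Fourier slices are supported on that row and those frequencies. This splits $\R^M$ into $J=m(\lfloor p/2\rfloor+1)$ orthogonal subspaces, where $r/2\le J\le mp$. Choose $\lfloor r/2\rfloor$ of them uniformly at random, and let $P$ be the orthogonal projector onto their sum. Every tensor in the range of $P$ has implicit rank at most $r$. Also
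$$\EE P=\omega I,\qquad\omega=\frac{\lfloor r/2\rfloor}{J}\ge\frac r{3mp}.$$
Given $P$, let $\A$ be centered normal with covariance $\Sigma=I+(2\eps/\omega)P$. Then $\EE\theta_r^2(\A)\le\EE\|(I-P)\A\|_F^2\le M$.

The sketch carries the same information as $U^\top\A$, where $U$ has at most $N$ orthonormal columns and is independent of $(P,\A)$. Even if $P$ is revealed, the conditional mean squared error of any reconstruction is at least that of the Gaussian conditional expectation. This is
$$\tr\,\Sigma-\tr\big[\Sigma U(U^\top\Sigma U)^{-1}U^\top\Sigma\big]\ge\tr\,\Sigma-\tr(U^\top\Sigma^2U),$$
where we used $U^\top\Sigma U\succeq I$. Now $\EE\Sigma=(1+2\eps)I$ and $\EE\Sigma^2=(1+4\eps+4\eps^2/\omega)I$. Taking expectations gives
$$(1+\eps)M\ge(1+2\eps)M-N(1+4\eps+4\eps^2/\omega).$$
By the assumptions on $\eps$, the last bracket is at most $5+12\eps^2mp/r\le17\eps^2mp/r$. Hence $N\ge rn/(17\eps)$.
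\qed

Theorems \ref{t:main} and \ref{t:lower} show that the smallest sketch size for the factor $1+\eps$ is $\Theta(r(m+n)/\eps)$, whenever $r$ and $\eps$ are as in Theorem \ref{t:lower} and $p\log^6(2p)\le r(m+n)/\eps$. We do not claim that the additive term $p\log^6(2p)$ is optimal.

\end{document}
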